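# Tuning Out the Local Minima: Global Training Guarantees for Sinusoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinusoidal neural networks are a standard representation of images and other low-dimensional signals, and they are known for getting trapped in poor local minima. The usual remedies, choosing the input frequencies carefully and bounding the hidden weights, rest on spectral arguments and experiments. We prove that remedies of this kind can remove the bad minima altogether. For images with $N$ pixels, we give explicit integer input frequencies and a convex bound on the hidden weights under which a 3-layer sinusoidal network with $O(\sqrt N)$ neurons and $O(N)$ weights fits the image exactly at **every** local minimum of the squared loss. This holds for every image, and the size is optimal up to a constant. Perturbed gradient descent then reaches any accuracy in polynomial time from any initialization. Without a weight bound, a bad minimum requires a pixel at which nearly all hidden neurons are close to zero. Penalizing such pixels gives exact fitting with $O(N\log^2N)$ weights. We also bound the error at all local minima of the penalized loss for general input layers. For a dense-low, sparse-high frequency layout like that of TUNER, the bound is $O(N/P)$ with $P$ weights.

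## 1. Introduction

An implicit neural representation (INR) stores a signal in the weights of a network that maps coordinates to values. Multilayer perceptrons (MLPs) built from sines are among the most common choices [2, 3]. Two things are asked of such a representation: (1) it should be **small**, with a number of weights comparable to the number $N$ of samples; (2) training should **find** weights that fit the samples.

The second requirement is the difficult one. The loss is periodic in every pre-activation, and its local minima have long been regarded as the main obstacle [4]. Novello, Aldana, Araujo and Velho [1] proposed TUNER, which freezes a set of integer input frequencies and bounds the hidden weights during training. They explain its effect on the spectrum through a Bessel expansion, and they observe more stable convergence. The expansion does not address optimization. It leaves open whether any choice of frequencies and bounds makes training provably robust.

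General landscape theory does not settle the question. With $O(N)$ weights, the guarantees we know of that cover all local minima require polynomial activations. For other smooth activations, they describe training from a particular initialization.

We answer the question affirmatively. Our starting point is that Gaussian noise on the weights of a sine neuron multiplies it, on average, by a spatial mask. The input frequencies determine which masks are available. With suitable frequencies the masks can be matched to the residual, and this produces a direction of negative curvature. Our contributions are the following.

- With axis-aligned integer frequencies and bounded hidden weights, every local minimum has zero loss. About $128N$ weights suffice for every square image (Theorem 1).
- With unbounded weights, every bad local minimum has a nearly silent pixel. A hinge penalty on such pixels removes all bad minima from the entire weight space (Theorem 2).
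- For any input layer, one constant controls the error at all local minima of the penalized loss (Theorem 3). An idealized form of TUNER's layout attains the best possible order of this constant, and random high-dimensional inputs come within a logarithm of that order (Theorem 4).

## 2. Related works

**Sinusoidal INRs.** SIREN [2] and Fourier features [3] made sinusoidal representations practical. Their theory has concentrated on the frequencies created by composing layers [5, 1]. We take the 3-layer model, the frozen integer frequencies, the two-scale layout and the idea of bounding the hidden weights from [1].

**Loss landscapes.** Classical positive results require a layer with at least $N$ neurons [6, 7]. For broad classes of activations, suboptimal local minima exist at every width [8]. Quadratic activations have benign landscapes at much smaller widths [9, 10]. The closest result is that of Ge, Wang and Zhao [11], who fit $N$ samples from any initialization with $O(N)$ weights, using a frozen polynomial layer followed by a quadratic one. At comparable sizes, results for piecewise linear activations cover differentiable minima under random multiplicative noise [12], or most activation regions [13]. Tangent kernel methods treat smooth activations with nearly linearly many weights, from a chosen initialization [14]. We know of no earlier result covering all local minima of a sinusoidal network of this size.

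**Second-order arguments.** Laplacian identities were used to exclude local minima in [15, 16]. Directions that leave the output unchanged to first order are central to the Burer–Monteiro method [17], and random test directions appear in [18]. Row-wise hinge penalties come from matrix completion [19]. We combine these ideas with the factorization norm $\gamma_2$ [20], in which every neuron of the axis layout has norm at most one, whatever its weights.

## 3. Weight noise as a spatial mask

We study the 3-layer sinusoidal MLP of [1], with $m$ frozen input neurons $D_j(\mathbf x)=\sin(\omega_j\mathbf x+\varphi_j)$ and $n$ hidden neurons:

$$
f=e+\sum_{i=1}^nC_ih_i,\qquad h_i=\sin g_i,\qquad g_i=b_i+\sum_{j=1}^mW_{ij}D_j. \tag{1}
$$

The target $y$ is given on a set $X$ of $N$ points. We write $\langle u,u'\rangle=\frac1N\sum_Xuu'$, and $\operatorname{avg}_i$ for the mean over hidden neurons. The residual is $r=y-f$ and the loss is $\mathcal L=\frac12\|r\|^2$. The output bias $e$ is always trained. The network has **common gain** $A$ if $C_i=A/n$ for all $i$. Local minima need not be strict.

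Adding centered Gaussian noise to the weights of a neuron adds a Gaussian function $\xi$ to its pre-activation, and

$$
\mathbb E\,\sin\big(g(\mathbf x)+\xi(\mathbf x)\big)=\exp\!\big(-\tfrac12\mathbb E\,\xi(\mathbf x)^2\big)\,\sin g(\mathbf x). \tag{2}
$$

The variance of the noise thus acts as a mask. We use the infinitesimal form of (2). Along $g_i+\tau\xi_i$, with dots denoting derivatives at $\tau=0$,

$$
\ddot{\mathcal L}=\Big\|\sum_iC_i\cos(g_i)\,\xi_i\Big\|^2+\sum_iC_i\langle r,h_i\xi_i^2\rangle. \tag{3}
$$

A constant variance only rescales the output. Lowering the variance of $\xi_i$ where $C_irh_i>0$ decreases the last term of (3) in proportion to the **activity**

$$v(\mathbf x)=\operatorname{avg}_ih_i(\mathbf x)^2.$$

With uniformly random biases, $v\approx1/2$. We call a pixel *silent* when $v$ is close to zero there. For a common gain $A$, silence is discouraged by the penalty

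$$
\mathcal R=A^2\big\langle(\tfrac14-v)_+^3,\,1\big\rangle. \tag{4}
$$

**The axis layout.** Let $X$ be any set of pixels $(s,t)$ of a $q\times q$ grid. Let $\Delta\le q$ be the largest number of them in one row or column. Take the $m=2q$ input frequencies $\frac{2\pi}q(k,0)$ and $\frac{2\pi}q(0,k)$, with $-q/2<k\le q/2$, and all shifts equal to $\pi/4$. The functions $\sin(2\pi ks/q+\pi/4)$ form the orthogonal Hartley basis. Hence

$$
g_i(s,t)=b_i+\alpha_i(s)+\beta_i(t), \tag{5}
$$

where $W\mapsto(\alpha,\beta)$ is a multiple of an orthogonal map. We bound the hidden weights by the convex constraints

$$
\big(\operatorname{avg}_i\alpha_i(s)^4\big)^{1/4}\le\tfrac15,\qquad\big(\operatorname{avg}_i\beta_i(t)^4\big)^{1/4}\le\tfrac15\qquad\text{for all }s,t. \tag{6}
$$

For a $q\times q$ matrix $Z$, the norm $\gamma_2(Z)$ is the minimum of $\max_s|U_s|\cdot\max_t|V_t|$ over all factorizations $Z(s,t)=U_s\cdot V_t$ by Euclidean vectors. We measure the image by

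$$\gamma=\min\{\gamma_2(Y):\ Y-y\text{ is constant on }X\}\le\sqrt q\,\max|y|.$$

The following is our main result.

**Theorem 1.** *Use the axis layout, biases $b_i=\pi/2$, a common gain $A$, and $n\ge64(\Delta+1)$ hidden neurons. Let $A$ be either trained or frozen at a positive value $A\ge810\gamma$. Then, for every target, every local minimum of $\mathcal L$ subject to (6) has $\mathcal L=0$.*

All proofs are in the Supplementary Material. Theorem 1 is sharp in two respects. For a full image it uses $128q(q+1)\approx128N$ hidden weights. Since $f$ has rank at most $2n+1$, a full-rank image requires $n\ge(q-1)/2$. Also, $\gamma_2(f-e)\le\sum_i|C_i|$, so no gain below $\gamma$ can represent the image. Up to absolute constants, **the width and gain needed to represent a generic image already suffice to remove every bad local minimum.**

The radius in (6) does not shrink with $N$. It permits weights of size $m^{-1/2}$, the scale of SIREN's initialization, and individual pre-activations of order $n^{1/4}$. The next theorem drops the bound.

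**Theorem 2.** *Use the axis layout with unrestricted weights.*

*(a) If $W,b,C,e$ are all trained, then at every local minimum of $\mathcal L$ with $\mathcal L>0$, some pixel of the grid has*
$$v\le\big(6+\tfrac32\ln q\big)\sqrt{\Delta/n}.$$

*(b) Let $\kappa=\lceil4\ln4q\rceil$. If $n\ge4608\kappa^2\Delta$ and the common gain is frozen at a positive value $A\ge16\kappa\gamma$, then every local minimum of $\mathcal L+\mathcal R$ has $\mathcal L=0$.*

Part (a) concerns the unmodified loss, and it gives weight bounds a purpose beyond spectral control: they prevent silence. For example, if $b_i=\pm\pi/2$ and TUNER's column bounds sum to at most $\pi/3$, then $v\ge1/4$ everywhere.

## 4. Input frequencies and training

### 4.1. Choosing the input layer

Let $\mathcal V$ be the span of $1,D_1,\dots,D_m$, viewed as functions on $X$. We call the input layer **$K$-tunable** if, for every $u:X\to[-1,1]$, some centered Gaussian element $\xi$ of $\mathcal V$ satisfies $\mathbb E\xi^2=1+u/K$. This forces $K\ge1$ and remains true when $K$ increases.

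**Theorem 3.** *Let the input layer be $K$-tunable with $K\ge4$, and let $|y|\le1$. Freeze the common gain at $A\ge8K$ and train $W,b,e$. Then every local minimum of $\mathcal L+\mathcal R$ satisfies $\|r\|^2\le4A^2/n$.*

The proof allows arbitrary functions $D_j$ and arbitrary additional terms in $g_i$. It therefore also covers deep networks whose last sine layer has a skip connection from the input layer.

TUNER combines a dense square of low frequencies with a sparse grid of high ones. We idealize this as follows. Let $X=\mathbb Z_M^d$, where $M=pp'$, $p$ is odd and $p\le p'$. The **two-scale layout** has all shifts equal to $\pi/4$ and the frequencies $2\pi k/M$ with

$$|k|_\infty<p/2\qquad\text{or}\qquad k\in p\mathbb Z^d\ (\mathrm{mod}\ M).$$

It has $m=p^d+p'^d-1$ input neurons, which is about $2\sqrt N$ when $p=p'$.

**Theorem 4.**

*(a) The two-scale layout is $K$-tunable with $K=p^{d/2}\le\sqrt{2N/m}$.*

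*(b) On $\mathbb Z_M^d$, any $K$-tunable layer with $m$ frequencies in $\frac{2\pi}M\mathbb Z^d$ and arbitrary shifts has $K\ge\frac1{10}\sqrt{N/(2m+1)}$.*

*(c) Suppose instead that the $N$ vectors $(D_j(\mathbf x))_j$ are independent and uniform on the unit sphere of $\mathbb R^m$, with $m\le N\le c\,m^2/\ln^3m$ for a small absolute $c>0$. With probability $1-O(1/N)$, the layer is $K$-tunable with $K=O(\sqrt{N/m}\,\ln N)$.*

Take the two-scale layout with $p^d\ge16$ and $A=8K$. Then every local minimum of the penalized loss has mean squared error at most $512N/(mn)$. By (b), no other integer frequencies improve the order of the bound in Theorem 3. Part (c) gives error $O(N\ln^2N/(mn))$ for ordinary two-layer sine networks on random inputs, simultaneously for all bounded labels.

The penalty in Theorem 3 cannot be omitted, however wide the network is.

**Proposition 5.** *Use the two-scale layout with $d=1$ and $p=p'\ge5$ prime. For every $n$ and every frozen common gain $A\ge1$, there is a target with $|y|\le1$ for which $\mathcal L$ has a local minimum with $\|r\|^2\ge1/9$.*

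### 4.2. Training from any initialization

Our proofs give quantitative negative curvature, so they also control saddle points. To enforce (6) smoothly, denote its $2q$ left-hand sides by $\nu_\ell$. Fix a smooth nondecreasing function $\theta$ that vanishes on $[0,0.195]$ and has slope $3$ on $[0.2,\infty)$.

**Corollary 6.** *Let $|y|\le1$, freeze $A\ge1$, and keep $e$ at its optimal value. Under the hypotheses of Theorem 1, run perturbed gradient descent [21] on $\mathcal L+A^2\sum_\ell\theta(\nu_\ell)$ from any $W_0$. With probability $1-\delta$, it returns weights satisfying (6) and $\|r\|^2\le\varepsilon$. The number of steps is polynomial in $m,n,A,1/\varepsilon,|W_0|$ and $\ln(1/\delta)$.*

*Applied to $\mathcal L+\mathcal R$, it likewise reaches $\|r\|^2\le\varepsilon$ in the setting of Theorem 2(b), and $\|r\|^2\le4A^2/n+\varepsilon$ in the setting of Theorem 3 with the two-scale layout.*

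## 5. Conclusions and limitations

Suitable input frequencies and a bound on the hidden weights give a sinusoidal MLP of optimal size with no bad local minima, for every image. With the same frequencies and no bound, bad minima can only arise through silent pixels.

The results concern the training loss and do not control the network between pixels. Theorem 1 uses a common gain and a fourth-moment bound, whereas TUNER trains the output weights separately and clamps each hidden weight. For the two-scale layout we prove an error bound rather than exact fitting. The constants are not optimized, and we report no experiments. It remains open whether, for the axis layout and $n$ near $\sqrt N$, the silent minima allowed by Theorem 2(a) actually occur.

---

# Supplementary Material

## A. Theoretical analysis

Throughout, $e$ takes its optimal value, as it does at any local minimum. Thus $\langle r,1\rangle=0$. Functions of the pixel are multiplied pointwise, and $\mathbb E$ refers to the random direction.

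### A.1. Masks that leave the output fixed to first order

We use the following standard properties of the norm $\gamma_2$.

- Tensoring factorizations gives $\gamma_2(YZ)\le\gamma_2(Y)\gamma_2(Z)$.
- We have $\max|Z|\le\gamma_2(Z)\le\sqrt q\max|Z|$. The first inequality is an equality if $Z$ depends on one coordinate only.
- The addition formula gives $\gamma_2\big(\sin(b+\alpha(s)+\beta(t))\big)\le1$.
- Concatenating vectors gives

$$
\gamma_2\big(\operatorname{avg}_iU_i(s)\cdot V_i(t)\big)\le\max_s\big(\operatorname{avg}_i|U_i(s)|^2\big)^{1/2}\,\max_t\big(\operatorname{avg}_i|V_i(t)|^2\big)^{1/2}. \tag{7}
$$

Let $\Gamma=\max\{\langle r,Z\rangle:\gamma_2(Z)\le1\}$, and let $Z_0$ attain the maximum. Then $|\langle r,Y\rangle|\le\Gamma\gamma_2(Y)$ for all $Y$. In particular,

$$
\langle|r|,1\rangle\le\sqrt q\,\Gamma,\qquad\langle r,f\rangle=\langle r,y\rangle-\|r\|^2\le\gamma\Gamma-\|r\|^2. \tag{8}
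$$

A direction in weight space consists of a vector $\dot\alpha(s)\in\mathbb R^n$ for each row and a vector $\dot\beta(t)\in\mathbb R^n$ for each column. It changes $g_i$ by $\xi_i=\dot\alpha_i(s)+\dot\beta_i(t)$.

**Lemma 7.** *Use the axis layout and let $\gamma_2(Z)\le1$. Assign to every row and every column a subspace of $\mathbb R^n$ of dimension at most $k$. There is a centered Gaussian direction, with all coordinates of variance at most one, such that each $\dot\alpha(s)$ and $\dot\beta(t)$ is orthogonal to its assigned subspace, and*

$$
\mathbb E\xi_i^2=2-2Zh_i+R_i,\qquad\gamma_2\big(\operatorname{avg}_iY_iR_i\big)\le6\sqrt{k/n} \tag{9}
$$

*for all matrices $Y_i$ with $\gamma_2(Y_i)\le1$.*

*Proof.* Since $\gamma_2(Zh_i)\le1$, we can write $-Zh_i=U_i(s)\cdot V_i(t)$ with vectors of length at most one. Adding one new coordinate for the $U_i(s)$ and another for the $V_i(t)$ makes them unit vectors.

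Take independent standard Gaussian vectors $G_i$, and set $\alpha^0_i(s)=G_i\cdot U_i(s)$ and $\beta_i^0(t)=G_i\cdot V_i(t)$. Each $\alpha^0(s)$ and each $\beta^0(t)$ is a standard Gaussian vector in $\mathbb R^n$. Moreover, $\mathbb E\,\alpha^0_i(s)\beta^0_i(t)=-Zh_i$.

Let $\alpha^1(s)$ and $\beta^1(t)$ be their orthogonal projections onto the assigned subspaces. Define $\dot\alpha=\alpha^0-\alpha^1$ and $\dot\beta=\beta^0-\beta^1$. The number $\epsilon_i(s)=\mathbb E\,\alpha_i^1(s)^2$ is a diagonal entry of a projection of rank at most $k$. Hence

$$\mathbb E\,\dot\alpha_i(s)^2=1-\epsilon_i(s),\qquad\operatorname{avg}_i\epsilon_i(s)^2\le\operatorname{avg}_i\epsilon_i(s)\le k/n.$$

Define $\epsilon'_i(t)$ in the same way for columns. Expanding $\xi_i^2$ gives the first identity in (9), with

$$R_i=-\epsilon_i(s)\cdot1-1\cdot\epsilon_i'(t)-2\,\mathbb E\,\alpha_i^1(s)\dot\beta_i(t)-2\,\mathbb E\,\alpha_i^0(s)\beta_i^1(t).$$

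Each of the four products is an inner product of a vector depending on $s$ with a vector depending on $t$. In each, one factor has mean square over $i$ at most $k/n$, and the other at most one. Tensoring with a factorization of $Y_i$ preserves these bounds. Now (7) gives $(1+1+2+2)\sqrt{k/n}$. ∎

Suppose the gain is common, and that the subspace of each row or column contains $(\cos g_i(\mathbf x))_i$ for all its training pixels $\mathbf x$. Then the first term of (3) vanishes identically. For $A>0$, Lemma 7 with $Y_i=h_i$ gives

$$
\mathbb E\ddot{\mathcal L}\le2\langle r,f\rangle-2A\langle r,Zv\rangle+6A\Gamma\sqrt{k/n}. \tag{10}
$$

### A.2. Proof of Theorem 1

Here $h_i=\cos u_i$ with $u_i=\alpha_i+\beta_i$. Let $\partial$ denote the derivative along the dilation $W\mapsto(1+\tau)W$. The next lemma uses this derivative to bound the curvature added by the constraints.

**Lemma 8.** *Let $A>0$ and $n\ge64(\Delta+1)$, and let $W$ satisfy (6). Let $\mu_\ell\ge0$ be constants that vanish unless $\nu_\ell\ge0.195$, and put $\Lambda=\mathcal L+\sum_\ell\mu_\ell\nu_\ell^4$. There is a random direction, with coordinates of variance at most one, along which every $\nu_\ell^4$ has zero first derivative and*

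$$
\mathbb E\ddot\Lambda\le80\,\partial\Lambda+162\langle r,f\rangle-\tfrac15A\Gamma. \tag{11}
$$

*Proof.* Put $c=1/5$. Apply Lemma 7 with $Z=Z_0$. To row $s$ assign the span of $(\alpha_i(s)^3)_i$ and of the vectors required for (10), and do the same for columns. Then $k=\Delta+1$, and the first derivatives of the $\nu_\ell^4$ vanish.

*Curvature of the loss.* We have

$$1-v=\operatorname{avg}_i(\sin\alpha_i\cos\beta_i+\cos\alpha_i\sin\beta_i)^2.$$

Expanding the square and using (6) and (7) gives $\gamma_2(1-v)\le c^2+2c^2+c^2=0.16$. Thus $\langle r,Z_0v\rangle\ge0.84\,\Gamma$. Since $6\sqrt{k/n}\le0.75$, inequality (10) gives

$$
\mathbb E\ddot{\mathcal L}\le2\langle r,f\rangle-0.93A\Gamma. \tag{12}
$$

*Curvature of the constraints.* For a row $s$, the expected second derivative of $\nu_\ell^4$ is

$$12\operatorname{avg}_i\alpha_i(s)^2\,\mathbb E\dot\alpha_i(s)^2\le12\nu_\ell^2.$$

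The same bound holds for columns. When $\nu_\ell\ge0.195$, it is at most $320\nu_\ell^4=80\,\partial(\nu_\ell^4)$. Therefore

$$
\mathbb E\ddot\Lambda\le\mathbb E\ddot{\mathcal L}+80\,(\partial\Lambda-\partial\mathcal L). \tag{13}
$$

*The dilation derivative.* Let $\phi(u)=2-2\cos u-u\sin u$. Then $\partial h_i=-u_i\sin u_i=2h_i-2+\phi(u_i)$, so

$$-\partial\mathcal L=2\langle r,f\rangle+A\langle r,\operatorname{avg}_i\phi(u_i)\rangle.$$

Let $\chi(u)=u\sin u+\cos u-1$. The addition formulas give

$$
\begin{aligned}
\phi(\alpha+\beta)={}&\phi(\alpha)+\phi(\beta)+\phi'(\alpha)\sin\beta+\phi'(\beta)\sin\alpha\\
&+\chi(\alpha)(1-\cos\beta)+\chi(\beta)(1-\cos\alpha).
\end{aligned}
$$

We have $\phi''(u)=u\sin u$ and $\chi'(u)=u\cos u$, and $\phi,\phi',\chi$ vanish at zero. Hence, for all real $u$,

$$|\phi(u)|\le u^4/12,\qquad|\phi'(u)|,\ |\chi(u)|,\ 1-\cos u\le u^2/2.$$

The averages of the first two terms depend on one coordinate only. Applying (7) to the other four yields

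$$\gamma_2\big(\operatorname{avg}_i\phi(u_i)\big)\le2\Big(\frac{c^4}{12}+\frac{c^3}2+\frac{c^4}4\Big)<0.0091.$$

Thus $-\partial\mathcal L\le2\langle r,f\rangle+0.0091A\Gamma$. Substituting this and (12) into (13) proves (11), because $0.93-80\cdot0.0091>1/5$. ∎

*Proof of Theorem 1.* Consider a local minimum with $A>0$. The active constraints $\nu_\ell^4\le5^{-4}$ have nonzero gradients and involve disjoint sets of variables, so their gradients are linearly independent. The second-order Karush–Kuhn–Tucker conditions [22] therefore provide multipliers $\mu_\ell\ge0$, zero on inactive constraints, such that $\nabla\Lambda=0$, and $\ddot\Lambda\ge0$ in every direction tangent to all active constraints. Lemma 8 gives

$$\tfrac15A\Gamma\le162\langle r,f\rangle.$$

If $A\ge810\gamma$ is frozen, (8) yields $\|r\|^2\le0$. If $A$ is trained, stationarity in $A$ and $e$ gives $\langle r,f\rangle=0$. Then $\Gamma=0$, and $r=0$ by (8). The case $A<0$ follows by changing the signs of $y$, $e$ and $A$.

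It remains to treat a trained gain equal to zero. The loss then does not depend on $W$, so every nearby feasible $W$ also gives a local minimum. Stationarity in $A$ shows that $\langle r,\operatorname{avg}_ih_i\rangle=0$ on a set of weights with nonempty interior. By analyticity this holds for all weights. Take all neurons equal, with $\alpha$ and $\beta$ valued in $\{0,\pi\}$. Then $r$ is orthogonal to every rank-one sign matrix. These span all matrices, so $r=0$. ∎

### A.3. Proof of Theorem 2

**(a)** If some $C_i=0$, the last argument above, applied to that neuron, gives $r=0$. Otherwise we may assume all $C_i>0$, since replacing $(C_i,b_i)$ by $(-C_i,b_i+\pi)$ changes neither $f$ nor $v$.

Let $v_0$ be the minimum of $v$ on the grid. We may assume $v_0>0$. Since $1-v=\operatorname{avg}_i\cos^2g_i$, we have $\gamma_2(1-v)\le1$. Expand $1/v=\sum_{j\ge0}(1-v)^j$ and split the sum at $j=\lceil\ln q/(2v_0)\rceil$. This gives

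$$
T:=\gamma_2(1/v)\le\sum_{j\ge0}\min\big\{1,\sqrt q\,(1-v_0)^j\big\}\le\frac{2+\frac12\ln q}{v_0}.
$$

Apply Lemma 7 with $Z=Z_0/(Tv)$. To each row or column assign the span of the vectors $(\sqrt{C_i}\cos g_i(\mathbf x))_i$ at its training pixels, so that $k=\Delta$. Perturb $g_i$ by $\xi_i/\sqrt{C_i}$. The first term of (3) vanishes, and stationarity in $C_i$ gives $\langle r,h_i\rangle=0$. Hence

$$
0\le\frac1n\mathbb E\ddot{\mathcal L}=\big\langle r,\operatorname{avg}_ih_i\,\mathbb E\xi_i^2\big\rangle\le\Big(-\frac2T+6\sqrt{\Delta/n}\Big)\Gamma.
$$

If $r\ne0$, then $\Gamma>0$ and $T\ge\frac13\sqrt{n/\Delta}$. This is the claimed bound on $v_0$.

**(b)** Let $\psi(v)=(\frac14-v)_+^3$ and $S=\{v<1/8\}$. Along any direction,

$$
\begin{gathered}
\dot v=\operatorname{avg}_i\sin(2g_i)\xi_i,\qquad\ddot v=2\operatorname{avg}_i\cos(2g_i)\xi_i^2,\\
\ddot{\mathcal R}=A^2\big\langle\psi''(v)\dot v^2+\psi'(v)\ddot v,\,1\big\rangle.
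\end{gathered} \tag{14}
$$

Note that $\operatorname{avg}_i\cos2g_i=1-2v$, that $\psi'\le0$, and that $\psi'\le-3/64$ on $S$.

Apply Lemma 7 with

$$Z=\frac{Z_0}{4\kappa}\sum_{j=0}^{\kappa-1}(1-v)^j,\qquad\text{so that}\qquad\gamma_2(Z)\le\frac14.$$

To each row or column assign the span of $(\cos g_i(\mathbf x))_i$ and $(\sin2g_i(\mathbf x))_i$ at its training pixels. Then $k=2\Delta$, $6\sqrt{k/n}\le1/(8\kappa)$, and $\dot v=0$ on $X$.

By (9) with $Y_i=\cos2g_i$,

$$\mathbb E\ddot v\ge2\big(2(1-2v)-\tfrac12-\tfrac14\big)=\tfrac52-8v.$$

This is positive wherever $\psi'\ne0$, and at least $3/2$ on $S$. Therefore $\mathbb E\ddot{\mathcal R}\le-\frac{A^2}{16}\langle1_S,1\rangle$.

Off $S$ we have $(1-v)^\kappa\le e^{-\kappa/8}\le1/(2\sqrt q)$. Using (8),

$$4\kappa\langle r,Zv\rangle=\Gamma-\langle r,Z_0(1-v)^\kappa\rangle\ge\tfrac12\Gamma-\langle|r|,1_S\rangle.$$

Substituting this and (8) into (10) gives

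$$
\mathbb E\ddot{\mathcal L}\le\Big(2\gamma-\frac A{4\kappa}+\frac A{8\kappa}\Big)\Gamma-2\|r\|^2+\frac A{2\kappa}\langle|r|,1_S\rangle.
$$

The coefficient of $\Gamma$ is nonpositive, and $\frac A{2\kappa}|r|\le r^2+\frac{A^2}{16}$. Consequently, for all weights,

$$
\mathbb E(\ddot{\mathcal L}+\ddot{\mathcal R})\le-\|r\|^2. \tag{15}
$$

At a local minimum the left side is nonnegative, so $r=0$. ∎

### A.4. Proof of Theorem 3

Choose independent centered Gaussian $\xi_i\in\mathcal V$ with

$$\mathbb E\xi_i^2=1-\operatorname{sgn}(r)\,h_i/K\in[\tfrac34,\tfrac54].$$

By independence, the first term of (3) has expectation at most $5A^2/(4n)$. With $S=\{v<1/8\}$ as before, the second has expectation

$$\langle r,f\rangle-\frac AK\langle|r|,v\rangle\le\langle|r|,1-8v\rangle-\|r\|^2\le\langle|r|,1_S\rangle-\|r\|^2.$$

In (14) we have $\psi''\le3/2$, $\mathbb E\dot v^2\le5/(4n)$, and $\mathbb E\ddot v\ge\frac32-4v$. The last quantity is positive wherever $\psi'\neq0$, and at least one on $S$. Since $A\ge32$,

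$$\mathbb E\ddot{\mathcal R}\le\frac{15A^2}{8n}-48\langle1_S,1\rangle.$$

Add these bounds and use $|r|\le r^2/8+2$. For all weights,

$$
\mathbb E(\ddot{\mathcal L}+\ddot{\mathcal R})\le\frac78\Big(\frac{4A^2}n-\|r\|^2\Big). \tag{16}
$$

At a local minimum the left side is nonnegative. ∎

### A.5. Proof of Theorem 4

**(a)** The frequency set is symmetric modulo $M$, so $\mathcal V$ contains the sine and the cosine of each frequency. The frequencies with $k\in p\mathbb Z^d$ span all functions of $\mathbf x\bmod p'$. Each residue class $E$ modulo $p'$ has $p^d$ points.

With independent standard Gaussians $G_k,G_k'$, define

$$\zeta(\mathbf x)=p^{-d/2}\sum_{|k|_\infty<p/2}\Big(G_k\cos\frac{2\pi k\cdot\mathbf x}M+G_k'\sin\frac{2\pi k\cdot\mathbf x}M\Big).$$

The covariance of $\zeta(\mathbf x)$ and $\zeta(\mathbf x+p'z)$ is $p^{-d}\sum_k\cos(2\pi k\cdot z/p)$. It equals one if $z\equiv0\pmod p$ and zero otherwise. So the values of $\zeta$ on any one class are independent standard Gaussians.

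Given $u$, let $\zeta_E$ be $p^{-d/2}\sum_{\mathbf x\in E}u(\mathbf x)\zeta(\mathbf x)$ plus independent Gaussian noise that brings its variance to one. For $\mathbf x\in E$, set $\xi(\mathbf x)=(\zeta(\mathbf x)+\zeta_E)/\sqrt2$. Then $\xi\in\mathcal V$ and $\mathbb E\xi^2=1+p^{-d/2}u$. Finally, $p^d=N/p'^d\le2N/m$.

**(b)** We use the following theorem of Marcus, Spielman and Srivastava [23]. If $\sum_kz_kz_k^\top=I$ and $|z_k|^2\le\delta$, the indices can be split into two sets, on each of which $\|\sum z_kz_k^\top\|\le(1/\sqrt2+\sqrt\delta)^2$.

The space $\mathcal V$ lies in a translation-invariant space of dimension $m'\le2m+1$. Evaluate an orthonormal basis of that space at each grid point and divide by $\sqrt N$. By translation invariance, the resulting vectors satisfy the hypothesis with $\delta=m'/N\le1$.

The partition gives a function $u:X\to\{\pm1\}$ such that

$$|\langle u,\xi^2\rangle|\le(2\sqrt{2\delta}+2\delta)\|\xi\|^2\le5\sqrt\delta\,\|\xi\|^2\qquad\text{for all }\xi\in\mathcal V.$$

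We may assume $\langle u,1\rangle\ge0$. If $\mathbb E\xi^2=1+u/K$, then $1/K\le\langle u,1+u/K\rangle\le10\sqrt\delta$.

**(c)** We may assume $m$ is large. Call the input vectors $z_1,\dots,z_N$. The variances of Gaussian linear forms are the vectors $(z_k^\top Qz_k)_k$ with $Q\succeq0$. They form a convex cone, which is closed because the $z_k$ almost surely span $\mathbb R^m$. By separation, it suffices to show that

$$\sum_k\rho_k\ge|\rho|_1/K\qquad\text{whenever}\qquad H=\sum_k\rho_kz_kz_k^\top\succeq0.$$

For such $\rho$, the left side equals $\operatorname{tr}H$, which is the nuclear norm $\|H\|_*$.

Write $z_k=G_k/|G_k|$ with $G_k$ standard Gaussian. Let $G_k'$ and $G_k''$ be two disjoint blocks of $\lfloor m/2\rfloor$ coordinates. Put $j=\lfloor c_1m/\ln N\rfloor$ for a small constant $c_1$. By Gaussian tail bounds and a union bound, the following hold with probability $1-O(1/N)$, and likewise for $G''$:

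- $m/4\le|G_k'|^2\le|G_k|^2\le2m$ for all $k$;
- $|G_k'\cdot G_l'|\le c_2\sqrt{m\ln N}$ for $k\ne l$, with $c_2$ absolute;
- any $j$ of the $G_k'$ form a matrix of operator norm at most $2\sqrt m$.

Define $B(\rho)=\sum_k\rho_kG_k'G_k''^\top$. The matrix $B\big((\rho_k/|G_k|^2)_k\big)$ is a submatrix of $H$. So it suffices to prove that $\|B(\rho)\|_*$ is at least a constant times $j\sqrt{m/N}$ for all $\rho$ with $|\rho|_1=1$.

*Concentrated $\rho$.* Suppose a set $J$ of $j$ indices carries half the mass of $\rho$. The matrix $\sum_{l\in J}\operatorname{sgn}(\rho_l)G_l'G_l''^\top$ has operator norm at most $4m$. Its inner product with $B(\rho)$ is at least $m^2/32-c_2^2jm\ln N\ge m^2/64$. Hence $\|B(\rho)\|_*\ge m/256$, which is enough because $N\ge m$.

*Spread $\rho$.* Suppose there is no such set, and let $j'=\lfloor j/64\rfloor$. Let $\Pi$ be an orthogonal projection of rank at most $2j'$. Any $j$ indices satisfy $\sum|\Pi G_k'|^2\le8j'm\le jm/8$. So fewer than $j$ indices have $|\Pi G_k'|^2>m/8$. The remaining indices carry half the mass, and Cauchy–Schwarz gives

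$$
\sum_k\rho_k^2\,|(I-\Pi)G_k'|^2\ge\tau:=\frac m{32N}. \tag{17}
$$

Fix $\rho$ and condition on $G'$. The columns of $B(\rho)$ are independent Gaussians with covariance $\sum_k\rho_k^2G_k'G_k'^\top$. For $i\le j'$, let $d_i$ be the distance from column $i$ to the span of the preceding columns. The QR factorization gives $\|B(\rho)\|_*\ge\sum_id_i$.

Given the preceding columns, $d_i^2$ is a weighted sum of independent squared standard Gaussians. By (17), its weights sum to at least $\tau$ even after the $j'$ largest are removed. We can therefore decrease the weights to numbers $\lambda_l\in[0,\tau/j']$ with sum $\tau$.

A sum with weights $\lambda_l\ge0$ falls below $\sum_l\lambda_l-2|\lambda|_2\sqrt x$ with probability at most $e^{-x}$ [24]. Hence $d_i^2\le\tau/2$ has conditional probability at most $e^{-j'/16}$. It follows that

$$\|B(\rho)\|_*\ge\tfrac12j'\sqrt{\tau/2}$$

except with probability $2^{j'}e^{-j'^2/32}$.

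The spread vectors have an $N^{-2}$-net in $\ell_1$ with at most $(3N^2)^N$ points. For small $c$, the hypothesis on $N$ makes $j'^2$ a large multiple of $N\ln N$, so a union bound covers the net. Since $\|B(\rho)\|_*\le2m|\rho|_1$ for all $\rho$, passing from the net to all spread vectors costs at most $2m/N^2$, which is negligible. ∎

### A.6. Proof of Proposition 5

Here $N=p^2$. We first show that $\mathcal V+2\pi\mathbb Z^N$ is dense in $\mathbb R^N$. By Kronecker's theorem, it suffices that no nonzero integer vector $z$ be orthogonal to $\mathcal V$. For such a vector, the polynomial $\sum_{x=0}^{N-1}z_xT^x$ would vanish at $1$, $e^{2\pi\mathrm i/p}$ and $e^{2\pi\mathrm i/p^2}$. It would then be divisible by the product of their minimal polynomials, which is $T^N-1$. Its degree makes this impossible.

Let $\rho(x)=\frac12\cos(2\pi kx/N)$ with $k=(p+1)/2$. Then $\rho\perp\mathcal V$ and $\|\rho\|^2=1/8$. Since $N$ is odd, $\rho$ has no zeros. Set

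$$\vartheta=\arcsin\frac1{2A},\qquad o^*=\vartheta\operatorname{sgn}\rho,\qquad y=\rho+\tfrac12\operatorname{sgn}\rho.$$

For an offset $o\in\mathbb R^N$, consider the loss with $g_i=o+w_i$, as a function of $e$ and $w_1,\dots,w_n\in\mathcal V$. At $o=o^*$, $e=0$ and $w=0$, the residual is $\rho$. The gradient vanishes there, because $\cos g_i$ is constant and $\rho\perp\mathcal V$. The Hessian is

$$\|\dot f\|^2+\frac1{2n}\sum_i\langle|\rho|,\dot w_i^2\rangle,$$

which is positive definite.

By the implicit function theorem, every $o$ near $o^*$ has a nearby local minimum with $\|r\|^2\ge1/9$. Choose such an $o$ in $\mathcal V+2\pi\mathbb Z^N$. By periodicity, the loss with this offset is the loss of the network (1) after a translation of its weights. ∎

### A.7. Proof of Corollary 6

We use the main theorem of [21]. Suppose $F\ge0$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, and let $\eta\le L_1^2/L_2$. With probability $1-\delta$, perturbed gradient descent finds a point with $|\nabla F|\le\eta$ and $\nabla^2F\succeq-\sqrt{L_2\eta}\,I$. It takes $O(L_1F(W_0)/\eta^2)$ steps, up to logarithmic factors.

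For our objectives, $L_1$ and $L_2$ are polynomial in $m,n,A$. Indeed, the sine has bounded derivatives, $\|r\|\le1+A\le2A$, and $\psi''$ is Lipschitz. Each $\nu_\ell$ is homogeneous of degree one, so its first three derivatives are polynomially bounded where $\nu_\ell\ge0.195$. Thus, for any inverse-polynomial $\eta'$, polynomially many steps give $|\nabla F|\le\eta'$ and $\nabla^2F\succeq-\eta'I$. Minimizing over $e$ only decreases second derivatives, so (11), (15) and (16) remain valid.

Let $F=\mathcal L+A^2\sum_\ell\theta(\nu_\ell)$, in the coordinates $(\alpha,\beta)$. Suppose some row has $\nu_\ell>1/5$. The direction $\dot\alpha(s)=\alpha(s)/\nu_\ell$, supported on that row, has length at most $\sqrt n$. Along it, the penalty has derivative $3A^2$, while $|\dot{\mathcal L}|\le A\|r\|\le2A^2$. The same holds for columns. So $\eta'<A^2/\sqrt n$ forces (6).

Now apply Lemma 8, taking for $\mu_\ell$ the derivative of $A^2\theta(\nu_\ell)$ with respect to $\nu_\ell^4$. Then $\partial F=\partial\Lambda$, and $\ddot F=\ddot\Lambda$ along the direction of the lemma. That direction has expected squared length at most $2qn$, and (6) gives $|(\alpha,\beta)|\le\sqrt{2qn}/5$. By (8) and (11),

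$$162\|r\|^2\le80\,\partial F-\mathbb E\ddot F\le\eta'\big(16\sqrt{2qn}+2qn\big).$$

An inverse-polynomial $\eta'$ therefore gives $\|r\|^2\le\varepsilon$.

The other two claims follow in the same way from (15) and (16). The direction in (15) has expected squared length at most $2qn$. In the two-scale layout, the input neurons are orthogonal, have squared norm $1/2$, and include a constant. So the direction in (16) can be realized with $\mathbb E|\dot W|^2\le5n/2$. ∎
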